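# An Interior-Point Algorithm for Second-Order Points of Degenerate Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained discrete minimax problems with twice continuously differentiable, possibly nonconvex data. We give an interior-point method with the following property. If the iterates and the penalty parameter are bounded, each limit point $x^*$ of the outer iterates is a KKT point, and the objective falls by at most $o(\|x-x^*\|^2)$ at nearby feasible points $x$. With bounded iterates, the penalty parameter can diverge only if some limit point is an infeasible stationary point or violates the local error bound. Neither linear independence nor strict complementarity is assumed.

In exact arithmetic, reaching the guarantee down to radius $r$ takes $O(r^{-3})$ derivative evaluations and $O(C_k r^{-3-4(k+2)^2})$ convex quadratic programs and matrix decompositions. Here $k$ bounds the numerical rank deficiency plus the number of weakly active constraints encountered. For given bounds on the data and the penalty parameter, these counts are independent of the dimensions of the problem.

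**Key Words.** Discrete min-max, Interior-point methods, Degenerate constraints, Second-order optimality conditions, Worst-case complexity.

## 1 Introduction

Obasanjo, Tzallas-Regas and Rustem (Ref. 1) proposed a primal-dual interior-point method for nonconvex minimax problems, designed to discourage convergence to saddle points and maxima. Their main result, Theorem 3.3, states that the limit points of the outer iterates satisfy the Karush-Kuhn-Tucker (KKT) conditions. It assumes linear independence, strict complementarity, second-order sufficiency and uniform bounds on the Hessian approximations. Its conclusion is of first order, so it does not exclude saddle points.

Later interior-point methods reach approximate second-order points of the barrier function in polynomially many steps (Refs. 2, 3). Second-order complexity bounds are also known for regular equality constraints (Ref. 4). In the limit, guarantees of this kind give a condition on one multiplier and a subspace, and only under a constraint qualification (Ref. 5). This is inadequate for degenerate problems. Gould and Toint (Ref. 6) showed that local minimizers of the barrier function can converge to a point with a feasible direction of quadratic descent. Conversely, a strict local minimizer may have no multiplier whose reduced Hessian is positive semidefinite (Ref. 7). The full, or no-gap, necessary condition lets the multiplier depend on the critical direction (Ref. 8).

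The full condition is hard to check (Ref. 9). Nouiehed *et al.* (Ref. 10) treat linear constraints, at a cost exponential in their number. Cartis *et al.* (Ref. 11) compute strong approximate second-order minimizers of composite problems, but count only evaluations and assume that nonconvex models can be minimized globally. Nabou and Necoara (Ref. 12) solve the minimax model through its Lagrangian dual, which can have a gap (Example 4.1). Algebraic methods (Refs. 13–15) solve problems with $k$ quadratics in $n$ variables globally, with bounds of the form $n^{O(k)}$.

The algorithm of this paper attains the full condition with a number of convex subproblems and matrix decompositions that does not grow with $n$, for given bounds on the data and the penalty parameter. Only the degeneracy enters the exponent; regular constraints with multipliers bounded away from zero do not. We know of no earlier bound of this kind for rank-deficient constraints. The algebraic methods depend only logarithmically on the accuracy, so our gain over them is in the dimension.

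There are two new ingredients. Lemma 3.1 approximates the image of a ball under $k$ quadratic functions, using a number of eigenvalue decompositions independent of the dimension. The idea of parametrizing critical points by their multipliers comes from Grigoriev and Pasechnik (Ref. 14). Lemma 3.3 reduces the search for a descent point to this problem. The other components are standard: an exact penalty function with linearized subproblems (Ref. 16), second-order corrections (Ref. 17), and optimality measured on balls (Ref. 11). The algorithm is not that of Ref. 1. In particular, the barrier is applied to convex subproblems.

## 2 Description of Algorithm

We state the problem, then describe a first-order step and a second-order search, and finally combine them.

### 2.1 Minimax Problem

As in Ref. 1, the problem is

$$\min_{x\in R^n}\ F(x):=\max_{1\le j\le m}f_j(x)\quad\text{subject to}\quad g(x)=0,\ x\ge0, \tag{1}$$

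where $g:R^n\to R^q$. Its feasible set is $X$. Unmarked norms are Euclidean or induced by Euclidean norms, and $\nabla g$ is the Jacobian of $g$.

A multiplier is a triple $u=(y,\lambda,z)$ with $y\ge0$, $\sum_jy_j=1$ and $z\ge0$. The Lagrangian is

$$L(x,u)=\langle y,f(x)\rangle+\langle\lambda,g(x)\rangle-\langle z,x\rangle .$$

A point $x^*\in X$ is a KKT point, with KKT multiplier $u$, if $\nabla_xL(x^*,u)=0$ and $L(x^*,u)=F(x^*)$. A direction $d$ is *critical* at $x^*$ if $\nabla g(x^*)d=0$, $\nabla f_j(x^*)d\le0$ for all active $j$, and $d_i\ge0$ whenever $x_i^*=0$. The full second-order necessary condition is

$$\text{for each critical } d \text{ there is a KKT multiplier } u \text{ with } \nabla^2_{xx}L(x^*,u)[d,d]\ge0. \tag{2}$$

The *local error bound* holds at $x^*\in X$ if $\operatorname{dist}(x,X)\le K_0\|g(x)\|$ for some $K_0$ and all $x\ge0$ near $x^*$. It holds for affine $g$, and under the Mangasarian-Fromovitz condition (Ref. 8).

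We make two assumptions.

**(B1)** $f$ and $g$ are twice continuously differentiable on $R^n$.

**(B2)** The primal iterates are bounded.

Assumption B2 is also used in Lemmas 3.4 and 3.10 of Ref. 1.

Let $\Omega$ be a compact convex set containing the unit balls around all iterates. Let $\Gamma\ge1$ bound the norms of the map $(f,g)$ and of its first two derivatives on $\Omega$. Let $\omega$ be a concave nondecreasing modulus of continuity for the second derivative on $\Omega$, with $\omega(t)\ge t$. For Lipschitz second derivatives, $\omega$ can be taken linear. The algorithm uses neither $\Gamma$ nor $\omega$.

### 2.2 Merit Function and Primal-Dual Step

The merit function is $\Phi(x)=F(x)+c\|g(x)\|_\infty$, with penalty parameter $c\ge1$. With all data evaluated at the current point $x>0$, set

$$\begin{aligned}M(d,\nu)={}&\max_j\{f_j+\nabla f_j(d+\nu)+\tfrac12\nabla^2f_j[d,d]\}\\&+c\,\|g+\nabla g(d+\nu)+\tfrac12\nabla^2g[d,d]\|_\infty .\end{aligned}$$

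For fixed $d$ and $t>0$, consider

$$\mathrm{QP}(d,t):\qquad\min_\nu\ M(d,\nu)+\|\nu\|^2/(2t)\quad\text{subject to}\quad x+d+\nu\ge0 .$$

In epigraph form this is a convex quadratic program with strictly feasible primal and dual. Primal-dual path following (Ref. 18) solves it to any prescribed positive duality gap, with $x+d+\nu>0$.

The first-order step uses $\mathrm{QP}(0,1)$, whose dual variables are the multipliers with $\|\lambda\|_1\le c$. Define

$$\pi=\Phi(x)-M(0,\nu)-\tfrac12\|\nu\|^2,\qquad R^2=\Phi(x)-L(x,u)+\tfrac12\|\nabla_xL(x,u)\|^2 .$$

The primal and dual objective values are $\Phi(x)-\pi$ and $\Phi(x)-R^2$, so the duality gap is $R^2-\pi$. Also,

$$\Phi(x)-L(x,u)=\sum_jy_j(F-f_j)+\langle z,x\rangle+\big(c\|g\|_\infty-\langle\lambda,g\rangle\big), \tag{3}$$

and all terms on the right are nonnegative.

### 2.3 Sampling a Quadratic Map

Let $E$ be a Euclidean space, let $0<\eta\le1$, and let

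$$q_j(w)=\langle w,A_jw\rangle+2\langle b_j,w\rangle,\qquad\|A_j\|\le1,\ \|b_j\|\le1,\qquad j=1,\dots,k,$$

with $A_j$ symmetric and $k\ge0$. We always adjoin $q_0(w)=\|w\|^2$, so that $A_0=I$ and $b_0=0$.

**Procedure Sample$(E;q_1,\dots,q_k;\eta)$.** If $E=\{0\}$, return $\{0\}$. Otherwise set

$$K=k+2,\qquad\gamma=\eta/(7K^2),\qquad\delta=\gamma^2/(3K).$$

Choose a unit vector $a\in E$. Let $H$ be its orthogonal complement in $E$, with projector $P_H$. Take a grid in $[-1,1]$ that contains $\pm1$, has spacing at most $\delta$, and has at most $3/\delta$ points. For all grid values $t,\alpha_0,\dots,\alpha_k$ with $\|\alpha\|_\infty=1$, do the following.

1. Form the operator $B=P_H\sum_{j=0}^k\alpha_jA_j$ on $H$ and the vector $\beta=P_H\sum_{j=0}^k\alpha_j(b_j+tA_ja)$.
2. Let $E'\subset H$ be spanned by the eigenvectors of $B$ with eigenvalues in $[-\gamma,\gamma]$. Let $B^+$ vanish on $E'$ and invert $B$ on the orthogonal complement of $E'$ in $H$.
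3. Put $p=ta-B^+\beta$. If $\|p\|>2$, skip these grid values.
4. If $E'=\{0\}$, output $p$. Otherwise choose $i\ge1$ maximizing $|\alpha_i|$. Call Sample on $E'$, with accuracy $\gamma$ and the $k-1$ functions $(q_j(p+\cdot)-q_j(p))/3$, $j\ne0,i$. Output $p+v$ for every returned point $v$.

The functions in the recursive call satisfy the norm bounds because $\|p\|\le2$. If $k=0$, then $B=\pm I$ and no recursive call occurs.

### 2.4 Second-Order Search

Fix a threshold $\zeta\in(0,1]$. Given $(x,u)$, let $h$ be the vector function whose components are

- the objectives $f_j$ with $F(x)-f_j(x)<\zeta$;
- all components of $g$;
- the coordinate functions with $x_i<\zeta$.

Let $S$ index the objectives and coordinates in $h$ whose multiplier, $y_j$ or $z_i$, is less than $\zeta$.

Put $J=\nabla h(x)$. Let $J^+$ be the pseudoinverse obtained after discarding all singular values below $\zeta$, so that $\|J^+\|\le1/\zeta$. Define

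$$\Pi=I-JJ^+,\qquad V=\operatorname{range}J^+,\qquad V_0=J^+\operatorname{span}\{e_i:i\in S\},\qquad E=V_0\oplus V^\perp .$$

Then $\Pi$ is an orthogonal projector, $J^+J$ is the orthogonal projector onto $V$, and $\Pi J$ vanishes on $V$. The *degeneracy* of $(x,u)$ is

$$k=\operatorname{rank}\Pi+|S|. \tag{4}$$

Let $Q(d)=Jd+\frac12\nabla^2h(x)[d,d]$. For a radius $r\in(0,\zeta]$, the trial point $x^+(r)$ is computed as follows.

1. On $E$, form the functions $w\mapsto\langle b,Q(rw)\rangle$ for $b$ in an orthonormal basis of $\operatorname{range}\Pi$, and $w\mapsto\langle b,w\rangle$ for $b$ in an orthonormal basis of $V_0$. Omit zero functions. Divide each remaining one by $\max\{\|A_j\|,\|b_j\|\}$, in the notation of Section 2.3.
2. Apply Sample to these functions, of which there are at most $k$, with $\eta=r^2/(k+1)$.
3. For each returned $w$ with $\|w\|\le2$, solve $\mathrm{QP}(rw,r)$ to duality gap $r^3$.
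4. Take the pair $(w,\nu)$ with the least computed objective value, and set $x^+(r)=x+rw+\nu>0$.

**Remark 2.1** The rows of $J$ that come from bounds are orthonormal, so $\operatorname{rank}\Pi\le m+q$. Hence $k\le2m+q+\#\{i:x_i<\zeta,\ z_i<\zeta\}$.

Suppose that $\zeta$ is smaller than all positive slacks, positive inequality multipliers and nonzero singular values of the active Jacobian at a KKT pair. Near that pair, $k$ equals the row rank deficiency of this Jacobian plus the number of active inequalities with zero multiplier. Under linear independence and strict complementarity for the epigraph form of (1), this gives $k=1$, whatever the values of $n,m,q$.

### 2.5 The Complete Iteration

**Algorithm 1**

**Step 0: Initialization.** Choose $x>0$ and $\zeta\in(0,1]$. Set $c=1$, $l=0$, and $r_i=2^{-i}\zeta$ for $i\ge0$.

**Step 1: Primal-dual step.** Solve $\mathrm{QP}(0,1)$ to obtain $(\nu,u)$ with $R^2-\pi\le r_l^3/2$.

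**Step 2: Penalty parameter.** If $\|g(x)\|>cR^2$, double $c$ and go to Step 1.

**Step 3: Line search.** If $R^2>r_l^3$, start from $t=\min\{1,1/\|\nu\|\}$ and halve $t$ until $\Phi(x+t\nu)\le\Phi(x)-t\pi/2$. Then replace $x$ by $x+t\nu$ and go to Step 1.

**Step 4: Second-order search.** Compute $x^+(r_i)$ for $i=0,\dots,l$. If $\Phi(x^+(r_i))\le\Phi(x)-r_i^3$ for some $i$, replace $x$ by that point and go to Step 1.

**Step 5: New outer iteration.** Record $(x^l,u^l)=(x,u)$, increase $l$ by one, and go to Step 1.

All iterates are strictly positive. We assume exact real arithmetic, and count singular value and eigenvalue decompositions as basic operations.

## 3 Convergence Results

We begin with the sampling procedure.

**Lemma 3.1** *For every $w\in E$ with $\|w\|\le1$, Sample returns a point $w'$ with*

$$|q_j(w')-q_j(w)|\le\eta,\qquad j=0,\dots,k.$$

*The number of returned points and the number of eigenvalue decompositions are each at most*

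$$\big(9K(7K^2)^{2K}\big)^{K^2}\,\eta^{-2K^2},\qquad K=k+2, \tag{5}$$

*whatever the dimension of $E$.*

*Proof.* We use induction on $k$, and may assume $E\ne\{0\}$. The set of points at which $q_0,\dots,q_k$ take the same values as at $w$ is compact, because $q_0$ is among these functions. Let $w^*$ maximize $\langle a,\cdot\rangle$ on this set. Write $w^*=t^*a+v^*$ with $v^*\in H$.

The vectors $P_H(A_jw^*+b_j)$, $j=0,\dots,k$, are linearly dependent. Otherwise the implicit function theorem would give points of the same set with $\langle a,\cdot\rangle>t^*$. Hence

$$P_H\sum_j\alpha_j^*(A_jw^*+b_j)=0$$

for some $\alpha^*$ with $\|\alpha^*\|_\infty=1$. Round $(t^*,\alpha^*)$ to the nearest grid values $(t,\alpha)$. For these values,

$$\|Bv^*+\beta\|\le3(k+1)\delta\le\gamma^2. \tag{6}$$

Let $v$ be the projection of $v^*$ onto $E'$. Since $B^+Bv^*=v^*-v$,

$$p+v-w^*=(t-t^*)a-B^+(Bv^*+\beta).$$

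By (6), this vector has norm at most $\delta+\gamma\le2\gamma$. As $p\perp E'$, we get $\|p\|\le\|p+v\|\le2$, so these grid values are not skipped. Moreover,

$$|q_j(p+v)-q_j(w^*)|\le10\gamma,\qquad j=0,\dots,k. \tag{7}$$

If $E'=\{0\}$, then $w'=p$ works. This covers the case $k=0$.

Suppose that $E'\neq\{0\}$. Then $|\alpha_i|\ge1/(2k)$. Otherwise $|\alpha_0|=1$, and every eigenvalue of $B$ would have modulus at least $1/2>\gamma$.

By induction, the recursive call returns a point $v'$ with $|\,\|v'\|^2-\|v\|^2|\le\gamma$ and

$$|q_j(p+v')-q_j(p+v)|\le3\gamma,\qquad j\ne i. \tag{8}$$

For $j=0$ we have used $p\perp E'$.

It remains to control the omitted function $q_i$. Let $\beta'$ be the projection of $\beta$ onto $E'$. By (6), $\|\beta'\|\le\gamma^2+\|Bv\|\le2\gamma$. For $s\in E'$,

$$\sum_j\alpha_j\big(q_j(p+s)-q_j(p)\big)=\langle s,Bs\rangle+2\langle\beta',s\rangle .$$

Since $\|v\|\le1$ and $\|v'\|^2\le2$, the right side has modulus at most $5\gamma$ at $s=v$ and at most $8\gamma$ at $s=v'$. Together with (8), this gives

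$$|q_i(p+v')-q_i(p+v)|\le2k(13\gamma+3k\gamma).$$

Adding (7), all errors at $w'=p+v'$ are at most $(6k^2+26k+10)\gamma\le\eta$.

For the count, the recursion has at most $k+1$ levels. At each level, $\gamma\ge\gamma_{\min}:=\eta(7K^2)^{-K}$. Each call therefore processes at most $N=(9K/\gamma_{\min}^2)^K$ grid tuples. The total is at most $N+\dots+N^{k+1}\le N^K$, which is (5). ∎

### 3.1 Convergence of the Inner Iterations

Assumptions B1 and B2 are in force from now on.

**Lemma 3.2** *Each line search in Step 3 decreases $\Phi$ by at least $r_l^3/(8(1+c)\Gamma)$.*

*Proof.* In Step 3 we have $\pi>r_l^3/2$. Hence $\frac12\|\nu\|^2\le\Phi(x)-M(0,\nu)\le(1+c)\Gamma\|\nu\|$, so $\|\nu\|\le2(1+c)\Gamma$. For $t\le\min\{1,1/\|\nu\|\}$, convexity of $M(0,\cdot)$ and Taylor's theorem give

$$\Phi(x+t\nu)\le\Phi(x)-t\big(\pi+\tfrac12\|\nu\|^2\big)+\tfrac12(1+c)\Gamma t^2\|\nu\|^2 .$$

The test therefore holds once $t\le1/((1+c)\Gamma)$. The accepted stepsize is at least $1/(2(1+c)\Gamma)$, and the claim follows. ∎

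The next lemma shows that the second-order search competes with every feasible descent point in the ball of radius $r$.

**Lemma 3.3** *Let $c\le\bar c$. There are $\bar r,C>0$, depending only on $\Gamma,\bar c,\zeta$, with the following property. Let $x$ be an iterate with multiplier $u$ from Step 1, and suppose that $r\le\bar r$, $R\le r$ and $\|g(x)\|\le cr^2$. Then*

$$\Phi(x^+(r))\le F(\xi)+Cr^2\omega(r)$$

*for every $\xi\in X$ with $\|\xi-x\|\le r$ and $F(\xi)\le\Phi(x)$.*

*Proof.* All implied constants depend only on $\Gamma,\bar c,\zeta$. Replacing $\omega(t)$ by $\min\{\omega(t),t+2\Gamma\}$, we may assume $\omega(r)=O(1)$. Put $d^*=\xi-x$.

*The displacement $d^*$ is close to $E$.* From $R\le r$ and Taylor's theorem, $L(x',u)\ge\Phi(x)-O(r^2)$ for both $x'=x$ and $x'=\xi$. At both points $g(x')=O(r^2)$. Therefore

$$\sum_jy_j\big(\Phi(x)-f_j(x')\big)+\langle z,x'\rangle=O(r^2),$$

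and every term of this sum is nonnegative.

The objectives and bounds in $h$ that lie outside $S$ have multipliers at least $\zeta$. Hence the components of $h(\xi)-h(x)$ outside $S$, including those of $g$, form a vector of norm $O(r^2)$. The same is then true of $Jd^*$. Thus $J^+Jd^*$, the projection of $d^*$ onto $V$, is within $O(r^2)$ of $V_0$. If $d^\circ$ is the projection of $d^*$ onto $E$, then

$$\|d^\circ\|\le r,\qquad d^*-d^\circ\in V,\qquad\|d^*-d^\circ\|=O(r^2).$$

Because $\Pi J$ vanishes on $V$, it follows that $\Pi(Q(d^*)-Q(d^\circ))=O(r^3)$.

*Some sample matches $d^*$.* Apply Lemma 3.1 to $w=d^\circ/r$. The functions built from $Q$ were divided by factors of size $O(r)$, and $\sqrt k\,\eta\le r^2$. So some sample $w'$ gives a displacement $d=rw'$ with $\|d\|\le2r$ and

$$\Pi(Q(d^*)-Q(d))=O(r^3),\qquad J^+J(d^*-d)=O(r^2). \tag{9}$$

*A small correction matches the remaining components.* Put $\nu=J^+(Q(d^*)-Q(d))$. By (9), $\|\nu\|=O(r^2)$ and

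$$h(x)+Q(d)+J\nu=h(x)+Q(d^*)-\Pi\big(Q(d^*)-Q(d)\big)=h(\xi)+O(r^2\omega(r)).$$

For the bound components, which are linear, the error is $O(r^3)$.

If $\bar r$ is small enough, the coordinates omitted from $h$ are positive at $x+d+\nu$. The models of the omitted objectives are at most $F(x)-\zeta+O(r)\le F(\xi)$. Changing $\nu$ by $O(r^3)$ now makes $x+d+\nu\ge0$. Since $g(\xi)=0$ and $\|\nu\|^2/(2r)=O(r^3)$, the optimal value of $\mathrm{QP}(d,r)$ is at most $F(\xi)+O(r^2\omega(r))$.

*The selected point is as good.* Write $x^+(r)=x+\hat d+\hat\nu$ for the selected sample and its correction. By the selection rule,

$$M(\hat d,\hat\nu)+\|\hat\nu\|^2/(2r)\le F(\xi)+O(r^2\omega(r)). \tag{10}$$

We have $M(\hat d,\hat\nu)\ge\Phi(x)-O(r+\|\hat\nu\|)$ and $F(\xi)\le\Phi(x)$, so (10) implies $\|\hat\nu\|=O(r)$. In particular, $x^+(r)\in\Omega$ if $\bar r$ is small. Taylor's theorem gives

$$\Phi(x^+(r))\le M(\hat d,\hat\nu)+O(r\|\hat\nu\|)+O(r^2\omega(r)).$$

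By Young's inequality, the middle term is at most $\|\hat\nu\|^2/(2r)+O(r^3)$. The claim follows from (10). ∎

**Lemma 3.4** *Suppose that $c\to\infty$, and let $\bar x$ be a limit point of the iterates at which $c$ is doubled. Then either $\bar x$ is infeasible and stationary for $\min_{x\ge0}\|g(x)\|_\infty$, or $\bar x\in X$ and the local error bound fails there.*

*Proof.* At these iterates, $R^2<\|g(x)\|/c\to0$. The vectors $\lambda/c$ are bounded. Since $\nabla_xL\to0$, so are the vectors $z/c$. Along a subsequence converging to $\bar x$, they tend to some $\bar\lambda$ and $\bar z\ge0$. Dividing $\nabla_xL$ and (3) by $c$ gives

$$\nabla g(\bar x)^T\bar\lambda=\bar z,\qquad\langle\bar z,\bar x\rangle=0,\qquad\|\bar\lambda\|_1\le1,\qquad\langle\bar\lambda,g(\bar x)\rangle=\|g(\bar x)\|_\infty. \tag{11}$$

These are the stationarity conditions for $\min_{x\ge0}\|g(x)\|_\infty$.

Suppose now that $\bar x\in X$ and that the error bound holds there. Along the subsequence, put $\sigma=\|g(x)\|>0$, and choose $\hat x\in X$ with $\|\hat x-x\|\le K_0\sigma$. Then

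$$L(\hat x,u)\le F(\hat x)\le F(x)+\Gamma K_0\sigma .$$

On the other hand, $L(x,u)\ge\Phi(x)-R^2$, so Taylor's theorem gives

$$L(\hat x,u)\ge F(x)+c\sigma/\sqrt q-\sigma/c-\sqrt2\,RK_0\sigma-\tfrac12(1+c)\Gamma K_0^2\sigma^2 .$$

Combine the two inequalities and divide by $c\sigma$. In the limit, $1/\sqrt q\le0$, a contradiction. ∎

**Theorem 3.1** *Assume B1 and B2, and suppose that $c\le\bar c$ throughout. Then every outer iteration is completed. There is a constant $C$, depending only on $\Gamma,\bar c,\zeta$, such that the following hold for each $l$.*

*(i) $\|g(x^l)\|\le\bar c\,r_l^3$, and $R^2\le r_l^3$ at $(x^l,u^l)$.*

*(ii) For each $i\le l$ and each $\xi\in X$ with $\|\xi-x^l\|\le r_i$,*

$$F(\xi)\ge F(x^l)-Cr_i^2\omega(r_i).$$

*(iii) The point $x^l$ is obtained with at most $Cr_l^{-3}$ evaluations of first and second derivatives.*

*(iv) Suppose that the degeneracy (4) is at most $k$ in all executions of Step 4 up to that point. Then the total number of convex quadratic programs, singular value decompositions and eigenvalue decompositions is at most*

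$$C\,C_k\,r_l^{-3-4(k+2)^2},$$

*where $C_k=\exp(O(K^3\log K))$ depends only on $K=k+2$.*

*Proof.* During outer iterations $0,\dots,l$, every change of $x$ reduces $\Phi$ by at least a constant times $r_l^3$. This follows from Lemma 3.2 and the test in Step 4. On $\Omega$ we have $-\Gamma\le\Phi\le(1+\bar c)\Gamma$, and $c$ takes at most $1+\log_2\bar c$ values. Hence Step 1 is executed $O(r_l^{-3})$ times before $x^l$ is recorded. This proves completion and (iii).

Part (i) restates the tests in Steps 2 and 3.

For (ii), we may assume $F(\xi)\le\Phi(x^l)$. If $r_i\le\bar r$, then (i) allows us to apply Lemma 3.3 with $r=r_i$. The trial point was rejected, so

$$F(x^l)-r_i^3\le\Phi(x^l)-r_i^3<\Phi(x^+(r_i))\le F(\xi)+O(r_i^2\omega(r_i)).$$

If $r_i>\bar r$, then $F(x^l)-F(\xi)\le\Gamma r_i\le\Gamma\bar r^{-2}r_i^3$. Since $\omega(r_i)\ge r_i$, part (ii) follows in both cases.

For (iv), use (5) with $\eta\ge r_i^2/(k+1)$. The search at radius $r_i$ needs at most $C_kr_i^{-4(k+2)^2}$ of the listed operations. The sum over $i\le l$ is geometric, and Step 4 is executed $O(r_l^{-3})$ times. ∎

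Each operation counted in (iv) involves matrices of order $O(n+m+q)$, independently of $k$.

### 3.2 Convergence of the Outer Iterations

We can now strengthen Theorem 3.3 of Ref. 1.

**Theorem 3.2** *Assume B1 and B2. Then exactly one of the following holds.*

*(a) $c\to\infty$. Some limit point of the iterates is either an infeasible stationary point of $\|g\|_\infty$ on $x\ge0$, or a feasible point at which the local error bound fails.*

*(b) $c$ is eventually constant, the bounds of Theorem 3.1 hold, and $\{(x^l,u^l)\}$ is bounded. Every limit point $(x^*,u^*)$ is a KKT pair, and*

$$F(\xi)\ge F(x^*)-8C\|\xi-x^*\|^2\,\omega(\|\xi-x^*\|)\qquad\text{for all }\xi\in X\text{ with }\|\xi-x^*\|<\zeta, \tag{12}$$

*where $C$ is the constant of Theorem 3.1.*

*Proof.* If $c\to\infty$, apply Lemma 3.4. Otherwise $c$ is eventually constant. The vectors $y^l$ and $\lambda^l$ are then bounded. Since $\nabla_xL(x^l,u^l)\to0$, so are the vectors $z^l$. Theorem 3.1(i) and (3) show that every limit point is a KKT pair.

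Let $\xi\in X$ with $0<t=\|\xi-x^*\|<\zeta$. Choose $i$ with $r_i/2\le t<r_i$. Along a subsequence converging to $x^*$, eventually $l\ge i$ and $\|\xi-x^l\|\le r_i$. Passing to the limit in Theorem 3.1(ii) gives $F(\xi)\ge F(x^*)-Cr_i^2\omega(r_i)$. By concavity, $r_i^2\omega(r_i)\le8t^2\omega(t)$. ∎

**Remark 3.1** Suppose that the gradients of $g$ and of the binding bounds are linearly independent at every limit point, feasible or not. Then (a) cannot occur. At an infeasible point, (11) would be a linear dependence, and at a feasible point the error bound holds. Case (a) is also impossible when $g$ is affine and $X\neq\emptyset$, or when there are no equality constraints.

**Remark 3.2** No necessary optimality condition that uses only the values and first two derivatives of the $f_j$ at $x^*$ can exclude a point satisfying (12). To see this, let

$$\psi(t)=48C\int_0^t(t-s)\,\omega(s)\,ds.$$

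Concavity gives $\psi(t)\ge8Ct^2\omega(t)$. The function $\psi(\|x-x^*\|)$ is twice continuously differentiable, with zero value, gradient and Hessian at $x^*$. Adding it to every $f_j$ makes $x^*$ a local minimizer.

For local minimizers, the next implication is known (Ref. 19). We include the short proof.

**Corollary 3.1** *In case (b), condition (2) holds at each limit point $x^*$ of $\{x^l\}$ at which the local error bound holds.*

*Proof.* Let $d$ be critical. With derivatives taken at $x^*$, consider the linear program of minimizing $v$ over $(v,w)$, subject to

$$\begin{aligned}\nabla f_jw+\nabla^2f_j[d,d]&\le v&&\text{for active $j$ with }\nabla f_jd=0,\\ \nabla g\,w+\nabla^2g[d,d]&=0,\\ w_i&\ge0&&\text{whenever }x^*_i=d_i=0 .\end{aligned}$$

For small $t>0$ we have $x^*+td\ge0$ and $g(x^*+td)=O(t^2)$. The error bound gives points $x^*+td+\frac12t^2w_t\in X$ with $w_t$ bounded. A limit point of $w_t$ shows that the program is feasible.

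Let $(v,w)$ be any feasible pair. For small $t$, the arc $x^*+td+\frac12t^2w$ is nonnegative and has $g=o(t^2)$. It is therefore within $o(t^2)$ of $X$. Along the arc, $F\le F(x^*)+\frac12t^2v+o(t^2)$, so (12) forces $v\ge0$.

The optimal value is thus finite and nonnegative. An optimal dual solution, extended by zeros, is a KKT multiplier $u$ for which $\nabla_{xx}^2L(x^*,u)[d,d]$ equals this value. ∎

For $\xi\in X$, define the descent slope by

$$\operatorname{sl}(\xi)=\limsup_{X\ni\xi'\to\xi}\frac{(F(\xi)-F(\xi'))_+}{\|\xi-\xi'\|},$$

with value zero at isolated points of $X$. Under a Łojasiewicz inequality, an argument of Ekeland type (Ref. 20) turns (12) into local minimality.

**Corollary 3.2** *In case (b), let the second derivatives be locally Lipschitz, and let $x^*$ be a limit point of $\{x^l\}$. Suppose that there are $\theta\in(0,2/3)$ and $a>0$ such that*

$$\operatorname{sl}(\xi)\ge a\,(F(x^*)-F(\xi))^\theta$$

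*for all $\xi\in X$ near $x^*$ with $F(\xi)<F(x^*)$. Then $x^*$ is a local minimizer of (1).*

*Proof.* Put $G=(F(x^*)-F)_+^{1-\theta}$ and $a'=a(1-\theta)/2$. Since $3(1-\theta)>1$, inequality (12) gives $G(\xi)=o(\|\xi-x^*\|)$ on $X$. Choose $t$ so small that the hypothesis applies, and $G\le a't/4$, on $X_t=\{\xi\in X:\|\xi-x^*\|\le t\}$.

Suppose that $G(\xi_0)>0$ for some $\xi_0\in X_{t/2}$. Let $\hat\xi$ maximize $G-a'\|\cdot-\xi_0\|$ on $X_t$. Then $G(\hat\xi)>0$ and $\|\hat\xi-\xi_0\|\le t/4$. Hence $G(\xi)-G(\hat\xi)\le a'\|\xi-\hat\xi\|$ for all feasible $\xi$ near $\hat\xi$. The chain rule gives

$$\operatorname{sl}(\hat\xi)\le(a/2)\,(F(x^*)-F(\hat\xi))^\theta,$$

a contradiction. ∎

## 4 Examples and Limits

We first give an example in which no single multiplier decides optimality. We then show that some growth of the exponent with the degeneracy is unavoidable in the search, under a standard complexity assumption.

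**Example 4.1** This example is of the type studied in Ref. 7. Let $s=(x_1-1)+\mathrm i(x_2-1)$, let $0<t<1$, and set

$$f_j(x)=\operatorname{Re}\big(e^{2\pi\mathrm ij/3}s^2\big)-t|s|^2+|s|^4,\qquad j=1,2,3 .$$

Then $F\ge(\frac12-t)|s|^2+|s|^4$, with equality on three lines. The point $s=0$ is a strict minimizer for $t\le\frac12$, and has directions of quadratic descent for $t>\frac12$.

In both cases every $y$ in the simplex is a KKT multiplier, and every Lagrangian Hessian has trace $-4t<0$. For $t<\frac12$, the cubically regularized quadratic model at $s=0$ therefore has minimum value zero, while its Lagrangian dual has a negative value. For $t>\frac12$, Theorem 3.2 excludes $s=0$ as a limit point of the outer iterates. With equal weights and $\zeta<1/3$, the degeneracy at this point is $k=3$.

**Proposition 4.1** *Let $F$ be the maximum of $m$ rational quadratic forms on $R^n$, and let $\gamma>0$. Suppose that either $F(d)\ge\gamma\|d\|^2$ for all $d$, or $F(d)\le-\gamma\|d\|^2$ for some $d\ne0$. Deciding which case holds is W[1]-hard with parameter $m$, even when $1/\gamma$ and the coefficients are polynomially bounded in $n$.*

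*Proof.* We reduce from the problem of deciding whether a graph on $N\ge\kappa\ge2$ vertices has a clique of size $\kappa$. This problem is W[1]-hard with parameter $\kappa$ (Ref. 21).

Let $D=\operatorname{diag}(1,\dots,N)$. Let $A_{ij}=0$ if $i$ and $j$ are distinct adjacent vertices, and $A_{ij}=1$ otherwise. Take variables $d=(s,t_1,\dots,t_\kappa,w^1,\dots,w^\kappa)$, with $s,t_a\in R$ and $w^a\in R^N$. Consider the $O(\kappa^2)$ forms

$$\|w^a\|^2-s^2,\qquad\langle w^a,Dw^a\rangle-st_a,\qquad\langle w^a,D^2w^a\rangle-t_a^2,\qquad\langle w^a,Aw^b\rangle\ \ (a<b).$$

A clique $\{i_a\}$ gives the common zero $s=1$, $t_a=i_a$, $w^a=e_{i_a}$.

Conversely, let $\gamma=\gamma_0N^{-7}$, where $\gamma_0$ is a small positive rational constant. Suppose that all forms have modulus at most $2\gamma\|d\|^2$ at some $d\ne0$. The first and third families imply $\|d\|^2\le3N^3(s^2+2\gamma\|d\|^2)$, so $\|d\|^2\le6N^3s^2$.

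Scale to $s=1$. All forms then have modulus at most $\varepsilon=12N^3\gamma$, and $|t_a|\le2N$. Consequently,

$$\sum_i(i-t_a)^2(w_i^a)^2\le(1+|t_a|)^2\varepsilon\le9N^2\varepsilon .$$

At most one index satisfies $|i-t_a|<1/2$. Hence $w^a=\pm e_{i_a}+O(N\sqrt\varepsilon)$ for some $i_a$. Since $\|A\|\le N$, the last family gives $A_{i_ai_b}=O(N^2\sqrt\varepsilon)=O(\sqrt{\gamma_0})$. For small $\gamma_0$ these entries vanish, so $\{i_a\}$ is a clique of size $\kappa$.

Finally, let the $f_j$ be the above forms and their negatives, each reduced by $\gamma\|d\|^2$. The two cases in the statement correspond to the absence and the presence of a clique. ∎

Translate this instance to the point $(1,\dots,1)$. There $R=0$ and $k\le2m$. Any search with the guarantee of Lemma 3.3, with $C$ and $1/\bar r$ polynomial in $\Gamma$, decides the instance at an inverse polynomial radius. Unless FPT = W[1], no such search runs in time $\varphi(k)(n\Gamma/r)^{O(1)}$ on a Turing machine, for a computable function $\varphi$.

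## 5 Conclusions

For bounded iterates and a bounded penalty parameter, the first-order conclusion of Ref. 1 has been replaced by inequality (12). This inequality gives the full second-order necessary condition under the local error bound. With Lipschitz second derivatives and a Łojasiewicz exponent below $2/3$, it gives local minimality. For given bounds on the data and the penalty parameter, the number of subproblems depends on the accuracy and the degeneracy, but not on the dimension.

Inequality (12) does not exclude inflection points such as that of $x^3$. The constants are large, and the method has not been tested numerically. We do not know whether the exponent $O(k^2)$ can be reduced to $O(k)$.
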